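# The Autoregression Bootstrap for Kernel Estimation of Functional Autoregression and its Threshold of Validity

Claude

*Autonomous unpublished manuscript*

## Outline

1. Introduction
2. The Model
3. Assumptions and Notations
4. Consistency of the Pilot Estimator
5. Componentwise Bootstrap Approximation
6. Validity and Failure of the Bootstrap
7. An Example

## 1. Introduction

### Motivation: two bootstrap schemes

Zhu (2015) and Zhu and Politis (2017) study the kernel estimator of $\Psi(\chi)$ in the model $X_{i+1}=\Psi(X_i)+\mathcal E_{i+1}$. Given a pilot estimate $\tilde\Psi_b$ and resampled residuals $\mathcal E_i^*$, pseudo-curves can be generated in two ways:

- the *regression bootstrap*, $X^*_{i+1}=\tilde\Psi_b(X_i)+\mathcal E^*_{i+1}$, which they use;
- the *autoregression bootstrap*, $X^*_{i+1}=\tilde\Psi_b(X^*_i)+\mathcal E^*_{i+1}$, which also imitates the dynamics.

For scalar series both are consistent. We ask whether this remains true when the innovations are infinite-dimensional, as Brownian curves are.

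### Previous related work

**Nonparametric univariate autoregression**

- Franke, Kreiss and Mammen (2002): consistency of both schemes.
- Franke, Kreiss, Mammen and Neumann (2002): convergence of the stationary density of the recursive scheme.

**Nonparametric functional regression and autoregression**

- Ferraty, Van Keilegom and Vieu (2010, 2012), Zhu and Politis (2017): the regression bootstrap.
- Krebs and Franke (2018), the closest work: consistency of the autoregression bootstrap for contractions with a Hilbert–Schmidt derivative. Their condition (A3) bounds the relative mass of a shell of radius $u$ and width $\epsilon$ by a multiple of $\epsilon/u$. This forces a polynomial lower bound on small ball probabilities, so it excludes every Gaussian innovation of infinite rank.

**Other bootstrap results**

- Nyarige (2016), Paparoditis (2018), Rademacher, Kreiss and Paparoditis (2026): linear and frequency domain schemes for global statistics of functional time series.
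- El Karoui and Purdom (2018): failure of the residual bootstrap in high-dimensional regression, where the residuals have the wrong law. In our setting their law is consistent.

### Main interest

Let $N$ and $N^*$ count the visits of the original and the recursive series to the smoothing window around $\chi$. The innovations are Gaussian with eigenvalues of order $k^{-a}$. We prove the following.

- The autoregression bootstrap is consistent for every bounded Lipschitz map $\Psi$ into the Cameron–Martin space (Theorem 2).
- For compact diagonal $\Psi$ with eigenvalues $\rho_k$ of decreasing modulus, it is consistent for all admissible bandwidths **if and only if** $k\rho_k^2\to0$.
- If $k\rho_k^2\to r\in[0,\infty]$, then $N^*/N\to e^{r/a}$. Intervals of nominal level $1-\alpha$ then have limiting coverage
$$2\Phi\big(z_{1-\alpha/2}\,e^{-r/(2a)}\big)-1,$$
whichever admissible bandwidths are used (Theorem 3, Corollary 1).
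- For $X_{i+1}=\rho X_i+\mathcal E_{i+1}$ with Brownian innovations and any $0<|\rho|<1$, **the coverage tends to zero** (Theorem 4).

The regression bootstrap is consistent in all these cases.

The cause of the failure is simple. The pilot retains a fraction $S_k$ of the $k$th coordinate of its argument, and the fraction $1-S_k$ passes into the residual. Recursion makes these two parts independent, which multiplies the variance of their sum by $1-2S_k(1-S_k)$. The total loss vanishes in norm, but a small ball probability accumulates the relative losses over many coordinates.

## 2. The Model

### The functional space and FAR(1)

Let $\mathbb H$ be a Hilbert space with norm $\|\cdot\|$, orthonormal basis $(e_k)$ and closed balls $B(x,r)$. Write $x_k=\langle x,e_k\rangle$. We observe $X_0,\dots,X_n$ from a stationary chain
$$X_{i+1}=\Psi(X_i)+\mathcal E_{i+1}$$
with i.i.d. innovations and marginal law $\pi$.

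### Estimation of $\Psi$

We use the uniform kernel and the convention $0/0=0$. With $N(x,r)=\#\{j<n:X_j\in B(x,r)\}$, put
$$\hat\Psi_h(\chi)=\frac{\sum_{j<n}X_{j+1}1\{X_j\in B(\chi,h)\}}{N(\chi,h)},\qquad
\tilde\Psi_b(x)=\frac{\sum_{j<n}X_{j+1}1\{X_j\in B(x,b)\}}{\max\{N(x,b),\,n\tau\}}.$$
A recursive scheme needs a pilot that behaves well where data are sparse. The floor $n\tau$ plays the role of the truncation in Krebs and Franke (2018).

### Bootstrap procedure

1. Compute the residuals $X_{j+1}-\tilde\Psi_b(X_j)$, $j<n$, and subtract their average. Call the results $\hat{\mathcal E}_j$.
2. Sample $\mathcal E_1^*,\dots,\mathcal E_n^*$ from them with replacement.
3. Set $X_0^*=X_0$ and $X_{i+1}^*=\tilde\Psi_b(X_i^*)+\mathcal E_{i+1}^*$.
4. Let $\hat\Psi^*_{hb}(\chi)$ be $\hat\Psi_h(\chi)$ computed from $X^*_0,\dots,X^*_n$.

Write $N=N(\chi,h)$, and $N^*$ for its bootstrap counterpart.

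### An auxiliary model

Let $X\sim\pi$ and $F_x(r)=\pi(B(x,r))$. The population pilot and residuals are
$$\Psi^\circ(x)=\frac{E[\Psi(X)1\{X\in B(x,b)\}]}{\max\{F_x(b),\tau\}},\qquad \eta_j=X_{j+1}-\Psi^\circ(X_j)-m_n,$$
where $m_n=E[\Psi(X)-\Psi^\circ(X)]$. The auxiliary chain is
$$X^\circ_{i+1}=\Psi^\circ(X_i^\circ)+\Psi(X_i')-\Psi^\circ(X_i')-m_n+\mathcal E'_{i+1},\tag{1}$$
where the $X_i'$ and $\mathcal E'_i$ are independent copies of $X$ and $\mathcal E$. Denote its transition kernel by $P^\circ$ and its stationary law by $\pi^\circ$ (see Lemma 1). Put
$$F^\circ(r)=\pi^\circ(B(\chi,r)),\qquad \kappa_n=F^\circ(h)/F_\chi(h).$$

## 3. Assumptions and Notations

### Assumptions

**(A1)** $\mathcal E\sim\gamma=N(0,\Sigma)$, where $\Sigma e_k=\lambda_ke_k$ and $0<\lambda_k\sim\lambda k^{-a}$ with $a>1$. The curve $\chi$ lies in the Cameron–Martin space $\mathbb H_0=\{x:|x|^2:=\sum x_k^2/\lambda_k<\infty\}$.

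**(A2)** $b\to0$, $h/b\to0$ and $nF_\chi(h)\to\infty$.

**(A3)** $b^{-2/(a-1)}\ll\log(1/\tau)\ll\log n$.

We assume (A1)–(A3) throughout, together with one of the following.

**(N)** $\Psi$ is bounded and Lipschitz from $(\mathbb H,\|\cdot\|)$ to $(\mathbb H_0,|\cdot|)$.

**(L)** $\Psi$ is linear, $\Psi e_k=\rho_ke_k$, and $|\rho_k|$ is nonincreasing and at most $\bar\rho\in(0,1)$.

For statements about the law of the estimator we also undersmooth:

**(A4)** $b^2nF_\chi(h)\to0$.

Sequences $(h,b,\tau)$ satisfying (A2)–(A4) are called *admissible*.

### Some notations

The constants $c,C>0$ may change from line to line. Let $\mathcal K_R=\{x:|x|\le R\}$. Under (L), $\pi$ is Gaussian with variances $\mu_k=\lambda_k/(1-\rho_k^2)$. Put $\pi_0=\pi$ under (L) and $\pi_0=\gamma$ under (N).

We use four standard facts.

**(T1)** Gaussian measures are log-concave, and $-\log\pi_0(B(0,r))\asymp r^{-2/(a-1)}$ as $r\to0$. Anderson's inequality and the Cameron–Martin formula give
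$$e^{-C(1+|x|^2)}\pi_0(B(0,r))\le F_x(r)\le\pi_0(B(0,r)),$$
and the same bounds hold for $\pi_0(B(x,r))$ (Bogachev 1998; Li and Shao 2001).

In particular, (A2) implies
$$h^{-2/(a-1)}\le C\log n,\tag{2}$$
so (A3) can always be met. Moreover, every $b\to0$ with $b^{-2/(a-1)}=o(\log n)$ belongs to an admissible triple: take $nF_\chi(h)=1/b$.

**(T2)** The ellipsoid $\{\sum k^{2s}x_k^2\le R^2\}$ is covered by $\exp\{C(R/\epsilon)^{1/s}\}$ balls of radius $\epsilon$ (Kolmogorov and Tikhomirov 1959).

**(T3)** The total variation distance between $u+\mathcal E$ and $v+\mathcal E$ is $2\Phi(|u-v|/2)-1\le|u-v|$. Also, $P(r-\delta\le\|u+\mathcal E\|\le r+\delta)\le C\delta$ for all $u\in\mathbb H$ and $r,\delta\le1$. To see the latter, condition on all but two coordinates and bound the area of an annulus.

**(T4)** The transition operator $P$ of $(X_i)$ has norm less than one on the centred functions in $L^2(\pi)$. Under (L) this follows from the Hermite expansion. Under (N), (T3) shows that the self-adjoint operator $PP^*$ strictly contracts oscillations. Hence $(X_i)$ is geometrically strongly mixing, and $\bar f=n^{-1}\sum_{j<n}f(X_j,X_{j+1})$ satisfies
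$$\operatorname{Var}\bar f\le Cn^{-1}Ef^2,\qquad P(|\bar f-Ef|>x)\le4e^{-cnx^2/\|f\|_\infty^2}.$$
The second bound is Hoeffding's inequality for stationary chains with an absolute spectral gap (Fan, Jiang and Sun 2021), applied to even and odd $j$ separately.

## 4. Consistency of the Pilot Estimator

Put $s=(a-1)/4$ and $\mathcal C=\{x:\sum k^{2s}x_k^2\le25\log^2n\}$. The weighted norm of $X$ has Gaussian tails. So, with probability tending to one, all $X_j$ lie in $\mathcal C/5$, and then all $X_i^*$ lie in $\mathcal C$ by convexity.

By (T2), for some $c_1>0$ the set $\mathcal C$ has an $n^{-c_1}$-net with at most $\exp(n^{1/4})$ points. We call it *the net*. Consider functions bounded by $n^{o(1)}$ and indexed by pairs of net points. By (T4), with probability tending to one, all their averages are within $n^{-1/4}$ of their means.

**Lemma 1.** *Let $R=C\sqrt{\log(1/\tau)}$ with $C$ large, so that $R^2=o(\log n)$.*

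*(a) We have $|\Psi^\circ|\le R/4$ and $|\Psi^\circ(x)-\Psi^\circ(y)|\le n^{o(1)}\|x-y\|^{1/2}$. Any two transition laws of $P^\circ$ are within $1-n^{-o(1)}$ in total variation. In particular, $\pi^\circ$ exists and is unique.*

*(b) $P(F_X(b)<\tau)\to0$ and $E\|\Psi(X)-\Psi^\circ(X)\|^2\to0$.*

*(c) For some $c_2>0$, with probability tending to one,*
$$\sup_{x\in\mathcal C}\|\tilde\Psi_b(x)-\Psi^\circ(x)\|+\max_j\|\hat{\mathcal E}_j-\eta_j\|\le n^{-c_2}.$$

**Proof.** (a) Under (N), $|\Psi^\circ|\le C$. Under (L), Jensen's inequality for exponentials of linear functionals gives $|E[X\mid X\in A]|^2\le C\log(1/\pi(A))$. The bound on $\Psi^\circ$ follows because $p\sqrt{\log(1/p)}$ increases near zero.

In both models $|E[\Psi(X)f(X)]|\le C\|f\|_{L^2(\pi)}$; under (L) this is Bessel's inequality. By (T3), $\pi(B(x,b)\triangle B(y,b))\le C\|x-y\|$. This gives the Hölder bound with constant $C\tau^{-2}$. By (T3) again, the transition laws are within $2\Phi(R)-1$ of each other.

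(b) Choose integers $p$ with $b^{-2/(a-1)}\ll p\ll\log(1/\tau)$. Let $X^{(p)}$ be the projection of $X$ on the first $p$ coordinates. Then $E\|X-X^{(p)}\|^2=o(b^2)$ and $E|X^{(p)}|^2\le Cp$. By (T1), with probability tending to one,
$$F_X(b)\ge F_{X^{(p)}}(b/2)\ge e^{-O_P(p)}.$$
This proves the first claim. The second follows from
$$\|\Psi(x)-\Psi^\circ(x)\|\le Cb+\|\Psi(x)\|1\{F_x(b)<\tau\}.\tag{3}$$

(c) Bracket $B(x,b)$ between balls of radii $b\pm n^{-c_1}$ centred on the net. By (T3), $N(x,b)/n-F_x(b)=O_P(n^{-c})$ uniformly on $\mathcal C$.

After truncation at $\log n$, the same argument applies simultaneously to the first $p=\lceil n^{c'}\rceil$ coordinates of the numerator divided by $n$, where $c'$ is small. The other coordinates contribute $O(p^{-s}\log n)$ in norm. Taking the ratio costs a factor $n^{o(1)}$, since the denominators are at least $\tau$. Finally, the average of the $\eta_j$ is $O_P(n^{-1/2})$ by (T4). ∎

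## 5. Componentwise Bootstrap Approximation

Put
$$T_n=\sqrt{nF_\chi(h)}\,\{\hat\Psi_h(\chi)-\Psi(\chi)\},\qquad T_n^*=\sqrt{nF_\chi(h)}\,\{\hat\Psi^*_{hb}(\chi)-\tilde\Psi_b(\chi)\}.$$
Let $P^*$ denote probability given the data. We call the bootstrap *consistent* if, for every $k$,
$$\sup_y\big|P^*(\langle T_n^*,e_k\rangle\le y)-P(\langle T_n,e_k\rangle\le y)\big|\to0\quad\text{in probability}.$$

**Theorem 1.** *Assume (N) or (L), and $\liminf\kappa_n>0$. Then $N^*/N=\kappa_n(1+o_P(1))$.*

*Assume also (A4). Then $T_n\Rightarrow N(0,\Sigma)$, while the bounded Lipschitz distance between the conditional law of $T_n^*$ and $N(0,\Sigma/\kappa_n)$ tends to zero in probability. Hence the autoregression bootstrap is consistent if and only if $\kappa_n\to1$. Its equal-tailed basic interval for $\langle\Psi(\chi),e_k\rangle$ has coverage*
$$2\Phi(z_{1-\alpha/2}/\sqrt{\kappa_n})-1+o(1).$$
*Under (A4), the regression bootstrap is consistent regardless of $\kappa_n$.*

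### Proof of Theorem 1

Write $F=F_\chi(h)$ and $\delta=n^{-c_3}$, with $c_3=\min(c_1,c_2,1)/5$. Since $nF$ may diverge arbitrarily slowly, we first show that few residuals can produce a visit to the window.

**Step 1: two small ball estimates.** We claim that
$$\pi\big(B(0,h+2\delta)+\mathcal K_R\big)\le n^{o(1)}F,\qquad F^\circ(h+2\delta)-F^\circ(h-2\delta)=o(F).\tag{4}$$
For $x\in\{0,\chi\}$, the function $r\mapsto\log\pi_0(B(x,r))$ is concave. By (T1) and (2), its slope on $[h/2,\infty)$ is at most $C\log n/h$.

The first set in (4) has probability at most $\pi_0(B(0,h+2\delta)+\mathcal K_{2R})$. For fixed $\epsilon>0$, (T2) and (2) cover $\mathcal K_{2R}$ by $n^{o(1)}$ balls of radius $\epsilon h$. Anderson's inequality and the slope bound give the estimate $n^{C\epsilon+o(1)}F$. Now let $\epsilon\to0$.

The slope bound also shows that the shell $A=B(\chi,h+2\delta)\setminus B(\chi,h-2\delta)$ has $\pi_0(A)\le n^{o(1)}\delta F$. By (1), a variable with law $\pi^\circ$ can be written as $V+\mathcal E+v$, where $V+\mathcal E\sim\pi_0$, $|v|\le R$, and $(V,v)$ is independent of $\mathcal E$. The Cameron–Martin formula and Hölder's inequality give
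$$\pi^\circ(A)\le\pi_0(A)^{1-1/p}e^{pR^2/2}.$$
Take $p=\sqrt{\log n}/R$ and use $\delta F\ge n^{-2}$. Then $\pi^\circ(A)\le n^{o(1)}\delta F$, which proves (4).

**Step 2: a uniform law of large numbers for $X^*$.** Let $\phi:[0,\infty)\to[0,1]$ be $\delta^{-1}$-Lipschitz, and put $f_y(x)=\phi(\|\Psi^\circ(x)+y-\chi\|)$. We claim that, with probability tending to one,
$$\sup_{y\in\mathcal C}\Big|\frac1n\sum_{i<n}f_y(X_i^*)-\pi^\circ f_y\Big|\le\delta.\tag{5}$$

We use Poisson's equation, as in Glynn and Ormoneit (2002). The function $V_y=\sum_{l\ge0}\{(P^\circ)^lf_y-\pi^\circ f_y\}$ solves
$$V_y-P^\circ V_y=f_y-\pi^\circ f_y.$$
By Lemma 1(a), $\|V_y\|_\infty\le n^{o(1)}$ and $\|V_y-V_{y'}\|_\infty\le n^{o(1)}\delta^{-1}\|y-y'\|$. The equation itself, with (T3) and Lemma 1(a), shows that $V_y$ is $\frac12$-Hölder on $\mathbb H$ with constant $n^{o(1)}\delta^{-1}$.

Apply the net argument to $V_y(u+\eta_j)$, with $(u,y)\in\mathcal C^2$, and then apply Lemma 1(c). Uniformly in $i$ and $y$,
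$$\big|E^*[V_y(X^*_{i+1})\mid X_i^*]-P^\circ V_y(X_i^*)\big|\le n^{-1/4}+n^{o(1)}\delta^{-1}(n^{-c_1/2}+n^{-c_2/2})=o(\delta).$$
Up to this error and a telescoping term, the difference in (5) is an average of martingale differences bounded by $n^{o(1)}$. Azuma's inequality on the net, with the Lipschitz bound in $y$, proves (5).

**Step 3: counting visits.** The compensator of $\sum_{i=1}^n1\{X_i^*\in B(\chi,h)\}$ is
$$A^*=\frac1n\sum_{j<n}\sum_{i<n}1\{\tilde\Psi_b(X_i^*)+\hat{\mathcal E}_j\in B(\chi,h)\}.$$
Let $\phi_-$ decrease linearly from 1 to 0 on $[h-2\delta,h-\delta]$, and let $\phi_+$ do so on $[h+\delta,h+2\delta]$. By Lemma 1(c), each indicator lies between the corresponding values $f^-_{\eta_j}(X_i^*)$ and $f^+_{\eta_j}(X_i^*)$.

The functions $f^\pm_{\eta_j}$ vanish identically unless $X_{j+1}\in B(0,h+2\delta)+\mathcal K_R$. By (4), the number $M$ of such indices satisfies $\delta M=o_P(nF)$. All $\eta_j$ lie in $\mathcal C$ with probability tending to one, so (5) gives
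$$\sum_j\pi^\circ f^-_{\eta_j}-\delta M\le A^*\le\sum_j\pi^\circ f^+_{\eta_j}+\delta M.$$
By (4), both sums have mean $(1+o(1))nF^\circ(h)$. By (T4), their variances are $O(nF^\circ(h))$. Thus $A^*/(nF^\circ(h))\to1$ in probability.

The compensated count has predictable variation at most $A^*$, so $N^*/(nF^\circ(h))\to1$ as well. Since $N/(nF)\to1$ by (T4), the first assertion follows.

**Step 4: the limit laws.** For $x\in B(\chi,h)$ we have $F_x(b)\ge F_\chi(b/2)\ge\tau$ eventually. By (3), Lemma 1(c) and (A4),
$$T_n^*=\frac{\sqrt{nF}}{N^*}\sum_{i<n}1\{X_i^*\in B(\chi,h)\}\mathcal E_{i+1}^*+o_P(1).$$

List the innovations that follow the successive visits, and extend the list by fresh draws. Given the data, this list is i.i.d., because the selection is predictable. By Step 3 and Kolmogorov's inequality, we may replace $N^*$ by $\lfloor nF^\circ(h)\rfloor$, both as the divisor and as the number of terms.

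By Lemma 1(b,c), the empirical law of the $\hat{\mathcal E}_j$ converges in probability to $\gamma$ in the quadratic Wasserstein distance. This distance does not increase on passing to normalized sums of centred i.i.d. variables (Bickel and Freedman 1981). The assertion about $T_n^*$ follows.

The same argument, with $N$ in place of $N^*$, treats $T_n$ and the regression bootstrap. The coverage formula follows from convergence of quantiles along subsequences on which $1/\kappa_n$ converges. ∎

## 6. Validity and Failure of the Bootstrap

It remains to compute $\kappa_n$.

**Theorem 2.** *Under (N), $\kappa_n\to1$. The autoregression bootstrap is therefore consistent for all admissible bandwidths.*

Under (L), define $t=t_n\to\infty$ by
$$\sum_k\Big\{\frac{\mu_k}{1+t\mu_k}+\frac{\mu_k}{(1+t\mu_k)^2}\Big\}=b^2.$$
For $\theta>0$, put
$$S_k(\theta)=\frac{\theta t\mu_k}{1+\theta t\mu_k},\qquad d_k(\theta)=S_k(\theta)\{1-S_k(\theta)\}.$$
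We omit the argument when $\theta=1$. Define
$$D=tb^2=\sum_k(S_k+d_k),\qquad\Delta_n=\sum_k\rho_k^2d_k.$$
For fixed $k$, $d_k\to0$. Comparison with integrals shows that $D$, $\sum S_k^2$ and $\sum d_k$ all have order $t^{1/a}\asymp b^{-2/(a-1)}$. It also gives
$$\sum S_k(\theta)\sim\theta^{1/a}\sum S_k,\qquad\sum d_k\sim\frac1a\sum S_k,\qquad\sum\frac{d_k}k\to\int_0^\infty\frac{u^{a-1}\,du}{(1+u^a)^2}=\frac1a,\tag{6}$$
where the first relation is uniform in $\theta\ge1/8$.

**Theorem 3.** *Under (L) with $\rho_k\to0$,*
$$\log\kappa_n=(1+o(1))\Delta_n+o(1).$$

**Theorem 4.** *Under (L) with $\lim|\rho_k|>0$ and $a\ge2$,*
$$\log\kappa_n\ge(1/8-o(1))\Delta_n\asymp b^{-2/(a-1)}.$$

**Corollary 1.** *Assume (L), and either $\rho_k\to0$ or $a\ge2$.*

*(a) If $k\rho_k^2\to r\in[0,\infty]$, then $N^*/N\to e^{r/a}$ in probability. Under (A4), the coverage tends to $2\Phi(z_{1-\alpha/2}e^{-r/(2a)})-1$.*

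*(b) The autoregression bootstrap is consistent for all admissible bandwidths if and only if $k\rho_k^2\to0$.*

**Proof.** In (a), $\Delta_n\to r/a$ by (6), so Theorems 1, 3 and 4 apply. This also gives sufficiency in (b). If $\limsup k\rho_k^2>0$, let $D=o(\log n)$ tend to infinity through integers with $D\rho_D^2\ge c$. Then $\Delta_n\ge\rho_D^2\sum_{k\le D}d_k$ stays away from zero, so $\kappa_n\not\to1$. ∎

### Gaussian means over balls

Put $G(u)=P(\|u+\mathcal E\|\le h)$.

**Lemma 2.** *Let $X$ be centred Gaussian with independent coordinates of variances $\nu_k>0$. For $x\in\mathbb H$, put $Q=\|X-x\|^2$ and $\ell(r)=\log P(Q\le r)$, with $\ell(r)=-\infty$ for $r\le0$.*

*(a) We have $E[X_k\mid Q\le r]=s_kx_k$, where*
$$1-s_k=\int_0^\infty e^{-y}\,e^{\ell(r-2\nu_ky)-\ell(r)}\,dy\in[0,1].\tag{7}$$

*(b) In the coordinates $z_k=x_k/\sqrt{\nu_k}$, the map $z\mapsto(s_kz_k)_k$ does not increase $\ell^2$ distances.*

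*(c) $G$ is nonincreasing in each $|u_k|$, and*
$$|\log G(u)-\log G(v)|\le\tfrac12\sum_k|u_k^2-v_k^2|/\lambda_k.\tag{8}$$

**Proof.** For $p>0$,
$$E[(x_k-X_k)e^{-pQ/2}]=x_k(1+p\nu_k)^{-1}Ee^{-pQ/2}.$$
By uniqueness of Laplace transforms, $E[(x_k-X_k)1\{Q\le r\}]=x_kP(Q+2\nu_kT\le r)$, where $T$ is an independent standard exponential variable. This is (a).

View $U=-\ell(r)$ as a function of $z$. It is convex by log-concavity. By the Cameron–Martin formula, its gradient is $(s_kz_k)_k$, and $v\mapsto U(z+v)-\|v\|_{\ell^2}^2/2$ is concave on $\ell^2$. Hence its Hessian lies between $0$ and the identity, which gives (b).

Taking $\nu_k=\lambda_k$ gives $\partial\log G/\partial(u_k^2)\in[-1/(2\lambda_k),0]$. Change one coordinate at a time and use the continuity of $G$ to obtain (c). ∎

### Proof of Theorem 2

Under (N), inequality (3) also holds in the norm $|\cdot|$. Hence $E|\Psi(X)-\Psi^\circ(X)|\to0$ and $|m_n|\to0$. By (T3), $\|\pi P^\circ-\pi\|_{TV}\to0$. Since $|\Psi^\circ|\le C$, the kernel $P^\circ$ contracts total variation by a fixed factor less than one. Therefore $\|\pi^\circ-\pi\|_{TV}\to0$.

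Couple $X^\circ\sim\pi^\circ$ and $X\sim\pi$ so that they agree with probability tending to one. With an independent $X'\sim\pi$, put
$$U=\Psi(X)-\chi,\qquad U^\circ=\Psi^\circ(X^\circ)+\Psi(X')-\Psi^\circ(X')-m_n-\chi.$$
These variables are uniformly bounded in $\mathbb H_0$, and $|U-U^\circ|\to0$ in probability. By (8), $G(U)/G(0)$ and $G(U^\circ)/G(0)$ lie in $[c,1]$, and their ratio tends to one in probability. Thus $\kappa_n=EG(U^\circ)/EG(U)\to1$. ∎

### Linearization of the pilot

From now on assume (L), and identify $x$ with $z=(x_k/\sqrt{\mu_k})_k$. Let $s_k(z)$ be the factors in Lemma 2 for $\nu_k=\mu_k$ and $r=b^2$. Put
$$M_z(\theta)=\theta^{-1}\sum_k\{S_k(\theta)+d_k(\theta)z_k^2\}.$$

**Lemma 3.** *(a) For each $\epsilon>0$ there is $\epsilon'>0$ such that, for large $n$ and all $\theta\in[1/4,1]$,*
$$|M_z(\theta)-D|\le\epsilon'D\quad\Longrightarrow\quad|s_k(z)-S_k(\theta)|\le\epsilon d_k\ \text{ for all }k.$$

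*(b) For large $n$ and all $\theta\ge1$, if $\sum S_k(\theta)(1+z_k^2)\le\theta D/8$, then $s_k(z)\le2S_k(\theta)$ for all $k$, and $F_x(b)\ge e^{-C\theta D}$.*

**Proof.** We use exponential tilting, the classical tool for Gaussian small balls. Under the law tilted by $e^{-\theta tQ/2}$, the variable $tQ$ has mean $M_z(\theta)$ and variance $-2M_z'(\theta)$. Direct differentiation gives
$$\theta^{-2}\sum S_k(\theta)^2\le-M_z'(\theta)\le2M_z(\theta)/\theta.$$

Add to the tilted $Q$ an independent exponential variable of rate $\theta t/2$. The sum has density proportional to $e^{\ell(r)-\theta tr/2}$, which is log-concave. Let $r_\theta$ be a mode. A mode of a unimodal law lies within $\sqrt3$ standard deviations of the mean (Johnson and Rogers 1951). So, for $\theta\ge1/8$,
$$|tr_\theta-M_z(\theta)|\le C\big(1+\sqrt{M_z(\theta)}\big).\tag{9}$$

The slope of $\ell$ is at least $\theta t/2$ to the left of $r_\theta$, and at most $\theta t/2$ to its right. Inserting this in (7) gives, for $0<\iota<1$,
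$$tr_\theta\ge D\ \Rightarrow\ s_k\ge S_k(\theta),\qquad tr_\theta\le(1-\iota)D\ \Rightarrow\ s_k\le S_k(\theta)+\frac{2d_k(\theta)}{\iota\theta D}.\tag{10}$$
For the second implication, integrate only over $y\le\iota b^2/(2\mu_k)$. This yields $1-s_k\ge\{1-S_k(\theta)\}\{1-e^{-\iota\theta D/(2S_k(\theta))}\}$, and we then use $e^{-x}\le1/x$.

In (a), we may assume $\epsilon,\epsilon'\le1/2$. Then $M_z\le CD$ and $-M_z'\ge cD$ on $[1/8,2]$. For small $\epsilon'$, (9) gives $tr_{(1-\epsilon)\theta}\ge D$ and $tr_{(1+\epsilon)\theta}\le(1-c\epsilon)D$. Since $\theta S_k'(\theta)=d_k(\theta)\asymp d_k$ on that interval, (10) gives $|s_k-S_k(\theta)|\le C\epsilon d_k$. Now rename $\epsilon$.

In (b), $M_z(\theta)\le D/8$. Hence $tr_\theta\le D/2$, and (10) applies with $\iota=1/2$. Moreover, $\{Q\le b^2\}$ has tilted probability at least $7/8$, so
$$F_x(b)\ge\tfrac78\exp\Big\{-\tfrac12\sum\log(1+\theta t\mu_k)-\tfrac12\sum S_k(\theta)z_k^2\Big\}\ge e^{-C\theta D}.\qquad∎$$

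### A Gaussian comparison chain

Operations on sequences are coordinatewise. The map $\Psi^\circ$ acts as $z\mapsto\rho\,\sigma(z)z$, where $\sigma(z)=\min\{1,F_x(b)/\tau\}\,s(z)$. By symmetry, $m_n=0$.

Let $Z_l$ be the standardized state of the stationary chain (1) at time $-l$. Then
$$Z_l=\rho Y_{l+1}+\sqrt{1-\rho^2}\,\xi_l,\qquad Y_l=\sigma(Z_l)Z_l+\{1-\sigma(W_l)\}W_l,$$
where all $W_{l,k}$ and $\xi_{l,k}$ are independent standard normal variables.

Put $L=\lceil\sqrt D\rceil$. Take numbers $\theta_l,\theta_l'\in[1/4,1]$, equal to 1 for $l>L$. Define Gaussian sequences $\bar Z_l,\bar Y_l$ by the same recursion, with $S(\theta_l)$ in place of $\sigma(Z_l)$ and $S(\theta_l')$ in place of $\sigma(W_l)$. Let
$$\zeta_l=1+\sum_{j\ge0}\bar\rho^{\,j/2}(|W_{l+j}|+|\xi_{l+j}|).$$
Iterating the recursions shows that $Z_l,Y_l,\bar Z_l,\bar Y_l$ and $W_l$ are bounded coordinatewise in absolute value by $\zeta_l-1$. Also $\zeta_{l+1}\le\bar\rho^{-1/2}\zeta_l$.

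Put $u_k=\sqrt{\mu_k}\rho_kY_{1,k}-\chi_k$, and define $\bar u$ in the same way from $\bar Y_1$. Then $F^\circ(h)=EG(u)$. Write $\bar F=EG(\bar u)$. With $\omega_k=\rho_k^2+\chi_k^2/\lambda_k$,
$$|u_k^2-\bar u_k^2|/\lambda_k\le C\omega_k\zeta_{1,k}|Y_{1,k}-\bar Y_{1,k}|.\tag{11}$$

Write $\operatorname{Var}\bar Z_{0,k}=1-q_k$. In both applications below, $0\le q_k\le\bar\rho^2$ and $\sum q_k<\infty$. The Gaussian likelihood ratio then gives
$$\frac{\bar F}{F_\chi(h)}=\prod_k(1-q_k)^{-1/2}\;E\Big[\exp\Big\{-\frac12\sum_k\frac{q_k}{1-q_k}\frac{\langle X,e_k\rangle^2}{\mu_k}\Big\}\,\Big|\,X\in B(\chi,h)\Big].\tag{12}$$

**The weighted law.** Let $\Pi$ set the first $k_0\ge0$ coordinates to zero. Let $\tilde P_{k_0}$ have density proportional to $G(\Pi\bar u)$, and write $\tilde P=\tilde P_0$.

Consider the inputs $(W_{l,k},\xi_{l,k})_l$ of coordinate $k$, given the inputs of all other coordinates. By Lemma 2(c), their conditional law under $\tilde P_{k_0}$ has density at most
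$$1/E e^{-\bar u_k^2/(2\lambda_k)}\le e^{C\omega_k}$$
with respect to their original law. This density is therefore bounded, and lies within $C\sqrt{\omega_k}$ of 1 in $L^2$. Conditioning successively on the coordinates gives
$$\tilde E_{k_0}\exp\Big\{\sum a_k\zeta_{l,k}^2\Big\}\le\exp\Big\{C\sum a_k\Big\}\qquad(0\le a_k\le c_0),\tag{13}$$
$$\tilde E_{k_0}\exp\Big\{y\sum d_k(V_k^2-1)\Big\}\le\exp\Big\{C|y|\sum d_k\sqrt{\omega_k}+Cy^2D\Big\}\qquad(|y|\le c_0),\tag{14}$$
where $V$ is $W_l$ or $\xi_l$. The constants do not depend on $k_0$.

Fix a large constant $\Lambda_*$. Let $\Lambda_l$ be the least $\theta\in\{\Lambda_*,2\Lambda_*,4\Lambda_*,\dots\}$ such that $\sum S_k(\theta)\zeta_{l,k}^2\le\theta D/8$. By (6) and (13), for $\theta$ in this set,
$$\tilde P_{k_0}(\Lambda_l>\theta)\le e^{-c\theta D}.\tag{15}$$
Lemma 3(b) gives
$$|Y_{l,k}-\bar Y_{l,k}|\le6S_k(\Lambda_l)\zeta_{l,k}.\tag{16}$$
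Together with (A3), it also shows that $\sigma=s$ at $Z_l$ and $W_l$ whenever $\Lambda_l=\Lambda_*$.

### Proof of Theorem 3

Take all $\theta_l=\theta_l'=1$.

**Step 1: the Gaussian chain.** The stationary variance equation gives
$$q_k=\frac{2\rho_k^2d_k}{1-\rho_k^2S_k^2}.$$
Since $\rho_k\to0$, and $d_k\to0$ for each fixed $k$, the product in (12) has logarithm $(1+o(1))\Delta_n+o(1)$.

By the monotonicity of $|\rho_k|$, for every $k$,
$$\Delta_n\ge\rho_k^2\sum_{j\le k}d_j\ge c\rho_k^2D\min(1,k/D)^{a+1}\ge c\rho_k^2D(1-S_k)^2.$$
As $d_k/\mu_k=t(1-S_k)^2$, every $x\in B(\chi,h)$ satisfies
$$\sum_k\rho_k^2d_kx_k^2/\mu_k\le C(h/b)^2\Delta_n+2\sum_kd_k\chi_k^2/\mu_k=o(\Delta_n)+o(1).$$
Therefore
$$\log\{\bar F/F_\chi(h)\}=(1+o(1))\Delta_n+o(1).\tag{17}$$

**Step 2: typical histories.** Fix a small $\epsilon$, and take $\epsilon'$ from Lemma 3. Let $\Omega$ be the event that, for all $1\le l\le L$,
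$$\Lambda_l=\Lambda_*,\qquad|M_{Z_l}(1)-D|\le\epsilon'D,\qquad|M_{W_l}(1)-D|\le\epsilon'D.$$
We have $M_z(1)-D=\sum d_k(z_k^2-1)$ and $|Z_{l,k}^2-\xi_{l,k}^2|\le C|\rho_k|\zeta_{l,k}^2$. Also $\sum d_k\sqrt{\omega_k}=o(D)$. Thus (13)–(15) give $\tilde P_{k_0}(\Omega^c)\le e^{-c_\epsilon D}$ for large $n$, with $c_\epsilon>0$ independent of $k_0$.

On $\Omega$, Lemma 3(a) gives, for $l\le L$,
$$|Y_{l,k}-\bar Y_{l,k}|\le2\epsilon d_k\zeta_{l,k}+\bar\rho S_k|Y_{l+1,k}-\bar Y_{l+1,k}|.$$
Iterate this inequality, and apply (8) and (11). On $\Omega$,
$$|\log G(u)-\log G(\bar u)|\le\Theta:=C\sum_k\omega_k(\epsilon d_k+\bar\rho^{L/2}S_k)\zeta_{1,k}^2.$$
By (13), $\tilde Ee^\Theta\le e^{C\epsilon\Delta_n+o(1)}$. By Cauchy–Schwarz, $\tilde E[e^{-\Theta}1_\Omega]\ge\tilde P(\Omega)^2/\tilde Ee^\Theta$. Hence
$$\big|\log\{E[G(u)1_\Omega]/\bar F\}\big|\le C\epsilon\Delta_n+o(1).\tag{18}$$

**Step 3: the remaining histories.** Put $\omega^*=\sup_{k>k_0}\omega_k$. By Lemma 2(c), (11), (16) and the definition of $\Lambda_1$,
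$$G(u)\le G(\Pi u)\le G(\Pi\bar u)\,e^{C\omega^*\Lambda_1D}.$$
By (8) and independence of the coordinates, $EG(\Pi\bar u)\le C(k_0)\bar F$. Split according to the value of $\Lambda_1$ and use (15):
$$\frac{E[G(u)1_{\Omega^c}]}{\bar F}\le C(k_0)\Big\{e^{(C\omega^*\Lambda_*-c_\epsilon)D}+\sum_{j\ge1}e^{(C\omega^*-c/2)2^j\Lambda_*D}\Big\}.$$
For a sufficiently large fixed $k_0$, the right side tends to zero. Combine this with (17) and (18), and let $\epsilon\to0$. ∎

### Proof of Theorem 4

In this case, conditioning on a visit changes the shrinkage applied to the preceding curves. We choose $\vartheta=(\theta_l,\theta_l')_{1\le l\le L}$ to match that change.

**Step 1: every comparison chain loses variance.** Put $v=t\mu_k/4$. For $\theta,\theta'\in[1/4,1]$,
$$1-S_k(\theta)^2-\{1-S_k(\theta')\}^2\ge\frac{v(2+v+8v^2)}{(1+v)^2(1+4v)^2}\ge\frac{d_k}4.$$
By induction, $\operatorname{Var}\bar Z_{l,k}\le1$ and $(1-S_k)^2\le\operatorname{Var}\bar Y_{l,k}\le1-d_k/4$. Thus
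$$\rho_k^2d_k/4\le q_k\le\min(\bar\rho^2,2S_k).$$
For $x\in B(\chi,h)$,
$$\sum_kS_kx_k^2/\mu_k\le2th^2+C=o(D).\tag{19}$$
So (12) gives $\log\{\bar F/F_\chi(h)\}\ge\Delta_n/8-o(D)$, uniformly in $\vartheta$.

**Step 2: a fixed point.** For any sequence $v\in[0,1]^{\mathbb N}$, the function $M_{\sqrt v}$ is continuous and strictly decreasing, and $M_{\sqrt v}(1)\le D$. By (6),
$$M_{\sqrt v}(1/4)\ge4\sum_kS_k(1/4)\sim\frac{4^{1-1/a}}{1+1/a}\,D.$$
Since $a\ge2$, this exceeds $D$ for large $n$. Hence $M_{\sqrt v}(\theta)=D$ has a unique root in $[1/4,1]$.

Apply this to the sequences of conditional variances of $\bar Z_l$ and of $W_l$ given $\bar Z_0$, for $1\le l\le L$. The $2L$ roots depend continuously on $\vartheta\in[1/4,1]^{2L}$. By Brouwer's theorem, we can choose $\vartheta$ equal to its own vector of roots.

The law $\tilde P$ is that of the inputs at lags $l\ge1$, conditioned on the curve $\bar Z_0$ lying in $B(\chi,h)$. Given $\bar Z_0=z$ in that ball, the coordinates of $\bar Z_l$ are independent Gaussian variables with means $O(|z_k|)$, and the same holds for $W_l$. By (19), $M_{\bar Z_l}(\theta_l)$ and $M_{W_l}(\theta_l')$ have conditional mean $D+o(D)$ and conditional variance $O(D)$.

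Fix $\epsilon\in(0,1)$, and take $\epsilon'$ from Lemma 3. Since $L=o(D)$, Chebyshev's inequality and (15) give an event $\Omega$ with $\tilde P(\Omega)\to1$ on which all these $2L$ quantities lie within $\epsilon'D$ of $D$, and $\Lambda_l=\Lambda_*$ for $1\le l\le L+1$.

**Step 3: comparison.** On $\Omega$, apply Lemma 2(b) to the pair $Z_l,\bar Z_l$, and Lemma 3(a) at $\bar Z_l$ and $W_l$. For $l\le L$,
$$\|Y_l-\bar Y_l\|_{\ell^2}\le\bar\rho\,\|Y_{l+1}-\bar Y_{l+1}\|_{\ell^2}+C\epsilon\sqrt D.$$
By (16), the norm at $l=L+1$ is at most $C\sqrt D$. Hence $\|Y_1-\bar Y_1\|_{\ell^2}\le C\epsilon\sqrt D$ for large $n$.

In (11), use $xy\le\epsilon^{3/2}x^2+\epsilon^{-3/2}y^2$ for $k\le D/\epsilon$, and use (16) for larger $k$. Then (8) gives, on $\Omega$,
$$|\log G(u)-\log G(\bar u)|\le C\Big\{\sqrt\epsilon D+\epsilon^{3/2}\sum_{k\le D/\epsilon}\zeta_{1,k}^2+\sum_{k>D/\epsilon}S_k\zeta_{1,k}^2\Big\}.$$
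The right side has $\tilde P$-mean at most $C(\sqrt\epsilon+\epsilon^{a-1})D\le C\sqrt\epsilon D$. By Markov's inequality,
$$F^\circ(h)\ge\tfrac12\bar Fe^{-C\sqrt\epsilon D}.$$
Since $\Delta_n\asymp D$ and $\epsilon$ is arbitrary, Step 1 completes the proof. ∎

## 7. An Example

### Data generating process

Take $\mathbb H=L^2[0,1]$ and Brownian bridge innovations. Then $e_k(y)=\sqrt2\sin(\pi ky)$, $\lambda_k=(\pi k)^{-2}$ and $a=2$. The curve $\chi$ may be any absolutely continuous function that vanishes at both endpoints and has a square-integrable derivative.

### Comparison between the two schemes

The table gives the limiting coverage of nominal 95% componentwise intervals. The entries follow from the theorems, for all admissible bandwidths; they are not simulated.

| Operator | $\lim N^*/N$ | Regression bootstrap | Autoregression bootstrap |
|---|---|---|---|
| Any $\Psi$ satisfying (N) | $1$ | 0.95 | 0.95 |
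| $\rho_k=(k+1)^{-\beta}$, $\beta>1/2$ | $1$ | 0.95 | 0.95 |
| $\rho_k=(k+1)^{-1/2}$ | $\sqrt e$ | 0.95 | 0.873 |
| $\rho_k=(k+1)^{-\beta}$, $0<\beta<1/2$ | $\infty$ | 0.95 | 0 |
| $\Psi=\rho I$, $0<\lvert\rho\rvert<1$ | $\infty$ | 0.95 | 0 |

**Remark.** The failing models are linear contractions and are geometrically strongly mixing. At $\chi=0$, the bias functions $\varphi_{\chi,k}$ of Zhu (2015) vanish identically. The smoothness and mixing conditions (C1)–(C4) and (iii) of that work therefore do not suffice for the recursive scheme.

We have not treated other kernels, pilots with $b\asymp h$, or curves $\chi\notin\mathbb H_0$. The threshold also remains open for linear operators that do not commute with $\Sigma$, and for noncompact operators when $1<a<2$.
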